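# A Sharp Rounding Threshold for Hessian/Jacobian-Free Nonconvex-PL Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian/Jacobian-free bilevel methods such as HJFBiO (Huang, 2024) replace second derivatives by differences of gradients, and reach $\|\nabla F\|^2\le\epsilon$ with $O(\epsilon^{-1})$ exact gradients. We determine when this rate survives if the gradients are rounded to floating-point numbers with unit roundoff $u$ and all other arithmetic is exact. We consider smooth unconstrained problems whose lower level is $\mu$-PL, with a nondegenerate minimizer and $\rho$-Lipschitz Hessian and Jacobian.

If the lower-level value function is $\Gamma$-Lipschitz, there is a sharp threshold at $\epsilon_u=2\rho r_v^2\Gamma u$, where $r_v$ is the usual bound on the adjoint vector. Fix $\xi\in(0,1)$ and let $\epsilon$ be small. For $\epsilon\ge(1+\xi)\epsilon_u$, a variant of HJFBiO needs $O(\epsilon^{-1})$ queries. For $\epsilon\le(1-\xi)\epsilon_u$, every randomized method needs $\Omega(d\epsilon^{-1})$ queries, provided that the upper-level dimension satisfies $d/\log d\ge\epsilon^{-1}$. This bound holds even with exact lower-level solutions and Hessians, and it is tight up to a logarithm when $\epsilon\gtrsim u^2$.

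Without the Lipschitz value function, the threshold has order $u^{2/3}$. In contrast, rounded Jacobian-vector products retain the rate $O(\epsilon^{-1})$ down to order $u^2$. The lower bounds assume that the smoothness constants of the class satisfy $L_g\ge2\mu$ and $L_f\ge2\rho r_v$.

## 1 Introduction

Bilevel optimization models learning tasks in which one problem is tuned through the solution of another, such as hyper-parameter selection and meta learning (Franceschi et al., 2018). We study the problem

$$
\begin{aligned}
&\min_{x\in\mathbb R^d}\ F(x)=f(x,y^*(x)) &&\text{(Upper-Level)}\\
&\text{s.t. }\ y^*(x)=\arg\min_{y\in\mathbb R^p}g(x,y), &&\text{(Lower-Level)}
\end{aligned}\tag{1}
$$

where both levels may be nonconvex and $g(x,\cdot)$ satisfies the Polyak-Łojasiewicz (PL) condition. When the minimizer is nondegenerate,

$$
\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{2}
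$$

with all derivatives evaluated at $(x,y^*(x))$.

**Table 1.** Query complexity of reaching $\mathbb E\|\nabla F\|^2\le\epsilon$ with unit roundoff $u$. The class $\mathcal C$ is defined in Section 2, and $\mathcal C_{\rm bd}$ is its subclass with a $\Gamma$-Lipschitz value function. The table assumes small $\epsilon$, $d/\log d\ge\epsilon^{-1}$ and condition (3). JVP stands for Jacobian-vector product.

| Class | Accuracy | Rounded gradients | With rounded JVPs |
|---|---|---|---|
| $\mathcal C_{\rm bd}$ | $\epsilon\ge(1+\xi)\epsilon_u$ | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| $\mathcal C_{\rm bd}$ | $Ku^2\le\epsilon\le(1-\xi)\epsilon_u$ | $\tilde\Theta(d\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| $\mathcal C$ | $\epsilon\ge Ku^{2/3}$ | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| $\mathcal C$ | $Ku^2\le\epsilon\le cu^{2/3}$ | $\tilde\Theta(d\epsilon^{-1})$ | $O(\epsilon^{-1})$ |
| Both | $\epsilon\le cu^2$ | Impossible | Impossible |

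Many methods avoid the Hessian $\nabla^2_{yy}g$ and the Jacobian $\nabla^2_{xy}g$ in (2). Some use value functions or penalties (Liu et al., 2022; Chen et al., 2024), and others use finite differences (Yang et al., 2023). For PL lower levels, Huang (2024) proposed the single-loop central-difference method HJFBiO. Its complexity $O(\epsilon^{-1})$ matches the single-level lower bound of Carmon et al. (2020), which suggests that giving up second derivatives costs nothing.

With exact gradients this is to be expected, since a difference step can be arbitrarily small. With rounded gradients, a small step magnifies the error. Ying et al. (2026) balanced truncation against roundoff for a family of finite-difference methods with strongly convex lower levels, and obtained a guarantee whose residual is linear in the gradient error. Their result does not limit other methods, which could use more points, randomize, or probe the rounding boundaries. This leads to the following question.

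> **How many bits of each gradient does a Hessian/Jacobian-free method need to keep the optimal rate, and what is the cost of having fewer?**

Our main contributions are as follows.

1. **A sharp threshold.** On $\mathcal C_{\rm bd}$, a variant of HJFBiO keeps the rate $O(\epsilon^{-1})$ for $\epsilon\ge(1+\xi)\epsilon_u$. For $\epsilon\le(1-\xi)\epsilon_u$, every method needs $\Omega(d\min\{\epsilon^{-1},d/\log d\})$ queries. Thus the central difference is optimal among all methods of dimension-free complexity, including its leading constant as $u\to0$.
2. **A matching method below the threshold.** For $\epsilon\ge Ku^2$, rounded gradients suffice with $O(d\epsilon^{-1}\log(d/\epsilon))$ queries. The problem therefore remains solvable well below $\epsilon_u$, at the price of a factor of the dimension.
3. **A separation from Jacobian-vector products.** Up to additive constants, the dimension-free rate requires $\frac32\log_2(1/\epsilon)$ bits on $\mathcal C$ and $\log_2(1/\epsilon)$ bits on $\mathcal C_{\rm bd}$. With JVPs it requires $\frac12\log_2(1/\epsilon)$ bits. Access to exact Hessians $\nabla^2_{yy}g$ does not lower the first two figures.

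These statements concern small $\epsilon$, and the dimension-dependent lower bounds concern large $d$. All lower bounds use (3). Appendix B credits the earlier ideas on which the construction draws.

### Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. For a scalar sequence, $\|e\|_T=(\sum_{t=1}^Te_t^2)^{1/2}$. Positive constants $c,K$, and those hidden in asymptotic notation, may depend on the class parameters and on a fixed margin $\xi$. They never depend on $d,p,u,\epsilon$, and may change from line to line. A tilde hides logarithmic factors.

## 2 Preliminaries

### 2.1 Assumptions

Fix positive parameters $\mu,L_f,L_g,\rho,C_{fy},\Delta,\Gamma$, and let $G(x)=\min_yg(x,y)$.

**Assumption 2.1.** The function $g$ is $C^2$. For every $x$, the function $g(x,\cdot)$ has a unique minimizer, $\nabla^2_{yy}g(x,y^*(x))\succeq\mu I$, and
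$$\|\nabla_yg(x,y)\|^2\ge2\mu\,(g(x,y)-G(x))\quad\text{for all }y.$$

**Assumption 2.2.** We have $\|\nabla_yf\|\le C_{fy}$. Jointly in $(x,y)$, the gradient $\nabla f$ is $L_f$-Lipschitz, $\nabla g$ is $L_g$-Lipschitz, and both $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $\rho$-Lipschitz.

**Assumption 2.3.** We have $F(0)-\inf F\le\Delta$, $\ g(0,0)-G(0)\le\Delta$ and $\|\nabla G(0)\|\le\Gamma$.

This is the setting of Huang (2024) without a regularizer and with the initial quantities named. Let $\mathcal C$ be the class of such problems. Let $\mathcal C_{\rm bd}$ be the subclass in which $\|\nabla G(x)\|\le\Gamma$ for every $x$, as happens whenever $\|\nabla_xg\|\le\Gamma$. Put
$$r_v=C_{fy}/\mu,\qquad \epsilon_u=2\rho r_v^2\Gamma u.$$

For the lower bounds only, we require
$$L_g\ge2\mu,\qquad L_f\ge2\rho r_v.\tag{3}$$
Since $L_f$ and $L_g$ are upper bounds, any problem above belongs to a class satisfying (3). Enlarging them does not change $\epsilon_u$.

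### 2.2 A Useful Lemma

The following facts are standard (Karimi et al., 2016; Huang, 2024).

**Lemma 2.4.** On $\mathcal C$, formula (2) holds, $\|v^*\|\le r_v$, and $\nabla G(x)=\nabla_xg(x,y^*(x))$. The maps $y^*,\nabla y^*,v^*,\nabla F,\nabla G$ are $K$-Lipschitz. Moreover,
$$\tfrac\mu2\|y-y^*(x)\|^2\le g(x,y)-G(x).$$

We write $L_F$ for the resulting Lipschitz bound on $\nabla F$.

## 3 Hessian/Jacobian-Free Methods with Rounded Gradients

**Definition 3.1.** Let $b\ge2$ be an integer and $u=2^{-b}$. The $b$-bit floating-point numbers are $0$ and $\pm j2^k$, for integers $2^{b-1}\le j<2^b$ and $k\in\mathbb Z$. The map $\mathrm{fl}$ rounds each coordinate to a nearest such number, with a fixed rule for ties. A *query* at $(x,y)$ returns
$$\hat\nabla f(x,y)=\mathrm{fl}(\nabla f(x,y)),\qquad \hat\nabla g(x,y)=\mathrm{fl}(\nabla g(x,y)).$$

A method chooses its queries and its output $\hat x$ as measurable functions of earlier answers and a random seed. Its own arithmetic and its query points are exact. It *solves a class with $N$ queries* if, on every member, it makes at most $N$ queries and achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$.

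Our upper bounds use only the inequality $\|\mathrm{fl}(w)-w\|\le u\|w\|$, applied to each partial gradient. Our lower bounds use the following fact. If $\alpha_0$ is a power of two and $\alpha=(1+2u)\alpha_0$, then the floating-point neighbors of $\alpha$ are $\alpha\pm2u\alpha_0$. Hence
$$\mathrm{fl}(\pm\alpha+t)=\pm\alpha\qquad\text{for }|t|<u\alpha_0.\tag{4}$$

Algorithm 1 is HJFBiO with two changes. The Hessian and the Jacobian receive different difference steps, and the spectral projection is omitted. Here $\Pi$ is the projection onto the ball of radius $r_v$.

> **Algorithm 1. HJFBiO with rounded gradients**
>
> **Input:** $T$, $\gamma$, $\delta$. Set $x_1=0$ and $y_1=v_1=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. $y_{t+1}=y_t-\hat\nabla_yg(x_t,y_t)/L_g$.
> 2. $J_t=[\hat\nabla_xg(x_t,y_t+\delta v_t)-\hat\nabla_xg(x_t,y_t-\delta v_t)]/(2\delta)$.
> 3. $w_t=\hat\nabla_xf(x_t,y_t)-J_t$ and $x_{t+1}=x_t-\gamma w_t$.
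> 4. $H_t=[\hat\nabla_yg(x_t,y_t+uv_t)-\hat\nabla_yg(x_t,y_t-uv_t)]/(2u)$.
> 5. $v_{t+1}=\Pi\big(v_t-(H_t-\hat\nabla_yf(x_t,y_t))/L_g\big)$.
>
> **Output:** a uniformly random element of $x_1,\dots,x_T$.

The two differences behave differently under rounding. The gradient $\nabla_yg$ vanishes at $y^*(x)$, and so does its rounding error. The gradient $\nabla_xg$ tends to $\nabla G(x)$, so its rounding error persists.

## 4 Complexity Analysis

All proofs are given in Appendix A.

### 4.1 Upper Bounds

Define
$$e_t^x=\|w_t-\nabla F(x_t)\|,\qquad e_t^y=\sqrt{g(x_t,y_t)-G(x_t)},\qquad e_t^v=\|v_t-v^*(x_t)\|,$$
and let $\Xi=\big(\sum_{t=1}^T(\|\nabla F(x_t)\|^2+\frac12\|w_t\|^2)\big)^{1/2}$. In the next two lemmas, $K$ depends only on the class parameters.

**Lemma 4.1.** On $\mathcal C$, whatever vectors $J_t$ are used in Algorithm 1,
$$\|e^y\|_T+\|e^v\|_T\le K(1+\gamma\Xi+u\sqrt T).$$

**Lemma 4.2.** On $\mathcal C$, Algorithm 1 satisfies
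$$e_t^x\le\frac{\rho r_v^2\delta}{2}+\frac u\delta\big(\|\nabla G(x_t)\|+Ke_t^y\big)+K(e_t^y+e_t^v+u)+u\|\nabla F(x_t)\|.$$

**Theorem 4.3.** Fix $\xi\in(0,1)$. There are $\epsilon_0,K>0$ such that the following hold for $\epsilon\le\epsilon_0$, in all dimensions, with suitable $T$ and a suitable constant $\gamma$.

1. If $\epsilon\ge(1+\xi)\epsilon_u$, Algorithm 1 with $\delta=\sqrt{2u\Gamma/(\rho r_v^2)}$ solves $\mathcal C_{\rm bd}$ with $O(\epsilon^{-1})$ queries.
2. If $\epsilon\ge Ku^{2/3}$, Algorithm 1 with $\delta=T^{-1/2}$ solves $\mathcal C$ with $O(\epsilon^{-1})$ queries.
3. If $\epsilon\ge Ku^2$, Algorithm 1 with $J_t=\mathrm{fl}(\nabla^2_{xy}g(x_t,y_t)v_t)$ solves $\mathcal C$ with $O(\epsilon^{-1})$ queries and JVPs.
4. If $\epsilon\ge Ku^2$, some method using only rounded gradients solves $\mathcal C$ with $O(d\epsilon^{-1}\log(d/\epsilon))$ queries.

### 4.2 Lower Bounds

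The hard problem has $M$ stages. At stage $i$, the descent direction $\theta_i$ is encoded in the digits of $\nabla_xg$ that rounding discards. A query then reveals only one linear measurement of $\theta_i$, so finding this direction takes $\Omega(d)$ queries. Once found, it exposes a point $q_i$, and moving near $q_i$ starts the next stage.

Fix $\eta\in(0,1/100)$ and $\ell\in(0,1]$. Constants $K_\eta$ depend only on $\eta$. Write
$$x=(z,a_1,\dots,a_M)\in\mathbb R^n\times(\mathbb R^m)^M.$$
The *keys* $(\theta_i,q_i)\in\mathbb R^n\times\mathbb R^m$ satisfy
$$\|\theta_i\|_\infty\le n^{-1/2},\qquad\|\theta_i\|\ge1-\eta,\qquad\|q_i\|=8.\tag{5}$$
Put $s_i=\langle\theta_i,z\rangle$, $\ r_i=\|a_i-q_i\|$ and $\bar z=\langle\mathbf 1,z\rangle/\sqrt n$.

**Cutoffs and selectors.** Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Sigma(t)=\int_0^t\sigma,\qquad \omega(r)=-\int_r^\infty\sigma(t-1)\sigma(4-t)\,dt,\qquad \nu(r)=\int_r^\infty\sigma(t-1)\sigma(18-t)\,dt,$$
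$$\chi_1=1-\sigma(\|z\|-2),\qquad\chi_2=\sigma(\bar z+4),\qquad\lambda_j=\sigma(r_j-2),$$
$$Q_i=(1-\lambda_i)^2+\sum_{j<i}\lambda_j^2,\qquad\pi_i=1-\sigma(8Q_i).$$
Thus $\pi_i$ selects the first block $a_i$ that is far from its target $q_i$.

**The hidden wave.** Let $E$ be the odd $4\ell$-periodic function with $E(t)=t-t|t|/(2\ell)$ on $[-2\ell,2\ell]$. Then $|E|\le\ell/2$, $|E'|\le1$, and $E'$ is $1/\ell$-Lipschitz. Its primitive $A(t)=\int_0^tE$ takes values in $[0,2\ell^2/3]$. Set
$$\Psi(s,y)=\frac{A(y+s)-A(y-s)}2,\qquad\psi(x,y)=\chi_2\sum_{i=1}^M\pi_i\Psi(s_i,y),$$
$$R(x)=\partial_y\psi(x,0)=\chi_2\sum_{i=1}^M\pi_iE(s_i).$$

**The visible part.** Let $\tilde E(s)=\int_0^s(1-\min\{|t|/\ell,\eta\})\,dt$, and set
$$B_i=\tilde E(s_i)-E(s_i)+\sigma(s_i/\eta-1)\nu(r_i),\qquad P=\chi_1\sum_{i=1}^M\pi_iB_i.$$
Note that $B_i=0$ when $|s_i|\le\eta\ell$. Finally, for a constant $\Lambda$, let
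$$U=\Lambda\Sigma(\|z\|-1)+\sum_{j=1}^M\big[\Lambda\omega(r_j)+\Sigma(\|a_j\|-8)\big]-P.$$

After scaling, $U$ is placed in $f$ and $\psi$ in $g$. The hyper-objective is then close to a scaled copy of $U-R$.

**Lemma 4.4.** One can choose $\Lambda$ and $\ell$, depending only on $\eta$, so that the following hold for all $n,m,M$ and all keys satisfying (5).

1. The gradient $\nabla U$ is $2/\ell$-Lipschitz, $U\ge-K_\eta M$, and $U(z,0)\le K_\eta(1+\|z\|)$.
2. The function $\psi$ is $C^2$, $\|\nabla\psi\|+\|\nabla^2\psi\|\le K_\eta$, and $\nabla\partial_y\psi$ is $(1+\eta)/\ell$-Lipschitz.
3. We have $\|\nabla_z\psi\|_\infty\le(1+\eta)\ell/(2\sqrt n)$.
4. If $r_M>2$, then $\|\nabla(U-R)\|\ge1-4\eta$.

**Lemma 4.5.** For each $\tau\in(0,\eta]$ there is $c_\tau>0$ such that, for all large $n$, some random vector $\theta$ satisfying the first two conditions of (5) has the following property. Let $k=\lfloor c_\tau n\rfloor$, and let each $z_t$ be a measurable function of $\langle\theta,z_1\rangle,\dots,\langle\theta,z_{t-1}\rangle$. Then
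$$\Pr\big(\exists\,t\le k:\ |\langle\theta,z_t\rangle|>\tau\|z_t\|\big)\le e^{-c_\tau n}.$$

These two lemmas lead to our main result.

**Theorem 4.6.** Assume (3) and fix $\xi\in(0,1)$. There are $c,\epsilon_0,d_0>0$ such that, for $\epsilon\le\epsilon_0$ and $d\ge d_0$, every randomized method needs at least
$$c\,d\,\min\Big\{\frac1\epsilon,\ \frac d{\log d}\Big\}$$
queries in each of the following cases:

1. to solve $\mathcal C_{\rm bd}$, if $\epsilon\le(1-\xi)\epsilon_u$;
2. to solve $\mathcal C$, if $\epsilon\le cu^{2/3}$.

The bound holds already for $p=1$ and a strongly convex lower level. It remains true if only $\nabla_xg$ is rounded, and each query also returns $f$, $g$, $\nabla f$, $\nabla_yg$, $\nabla^2_{yy}g$, $y^*(x)$ and $F(x)$ exactly.

**Proposition 4.7.** Assume (3). If $\epsilon$ is sufficiently small and $\epsilon\le(C_{fy}u/12)^2$, then no method using rounded gradients of $f$ solves $\mathcal C_{\rm bd}$, even if it knows $g$ completely.

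**Remark 4.8.** Theorems 4.3 and 4.6 and Proposition 4.7 give Table 1. The threshold has a simple meaning:
$$\sqrt{\epsilon_u}=\min_{\delta>0}\Big(\frac{\rho r_v^2\delta}2+\frac{u\Gamma}\delta\Big).$$
The right side is the elementary error bound for a single central difference. Theorem 4.6 shows that no penalty method, wider stencil or randomized scheme improves it by a fixed factor at dimension-free cost.

## 5 Conclusions

We determined the precision needed for the optimal Hessian/Jacobian-free rate when oracle outputs are rounded. Under (3) and with a Lipschitz value function, the threshold is asymptotically $2\rho r_v^2\Gamma u$, and a variant of HJFBiO attains it. In high dimension, crossing the threshold multiplies the cost by $d$, up to a logarithm, as long as $\epsilon\ge Ku^2$. We leave open that logarithm and the exact complexity when $d/\log d\ll\epsilon^{-1}$. Our upper bounds do not cover rounded iterates or errors accumulated inside a gradient evaluation.

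## Appendix A. Detailed Complexity Analysis

### A.1 Analysis of the Upper Bounds

In this subsection, $K$ depends only on the class parameters.

**Proof of Lemma 2.4.** By the PL inequality, every stationary point of $g(x,\cdot)$ is its minimizer. The implicit function theorem therefore gives
$$\nabla y^*=-[\nabla^2_{yy}g]^{-1}(\nabla^2_{xy}g)^\top,\qquad\|\nabla y^*\|\le L_g/\mu.$$
The formulas for $\nabla F$ and $\nabla G$ follow from the chain rule. Along $(x,y^*(x))$, the factors $[\nabla^2_{yy}g]^{-1}$, $\nabla^2_{xy}g$ and $\nabla_yf$ are bounded and Lipschitz, while $\nabla_xf$ and $\nabla_xg$ are Lipschitz. This gives the bound on $v^*$ and the Lipschitz claims. The last inequality is the quadratic growth of smooth $\mu$-PL functions (Karimi et al., 2016). ∎

We use the following estimate twice. For $\|v\|\le r_v$,
$$\Big\|\frac{\nabla_xg(x,y+\delta v)-\nabla_xg(x,y-\delta v)}{2\delta}-\nabla^2_{xy}g(x,y)v\Big\|\le\frac1{2\delta}\int_{-\delta}^\delta\rho|t|r_v^2\,dt=\frac{\rho r_v^2\delta}2.\tag{6}$$
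The same holds for $\nabla_yg$ and $\nabla^2_{yy}g$.

**Proof of Lemma 4.1.** Smoothness and the rounding bound give
$$g(x_t,y_{t+1})\le g(x_t,y_t)-\frac{1-u^2}{2L_g}\|\nabla_yg(x_t,y_t)\|^2.$$
By the PL inequality, line 1 multiplies the lower-level gap at $x_t$ by at most $1-\mu/(2L_g)$.

For fixed $y$, the function $g(\cdot,y)-G$ is nonnegative and has a $K$-Lipschitz gradient. Its squared gradient norm is thus at most $2K$ times its value, so its square root is Lipschitz. Consequently,
$$e^y_{t+1}\le\sqrt{1-\mu/(2L_g)}\;e_t^y+K\gamma\|w_t\|.\tag{7}$$

Let $H^*=\nabla^2_{yy}g(x_t,y^*(x_t))$. The rounding error in $H_t$ is at most $\|\nabla_yg(x_t,y_t)\|+L_gur_v\le K(e_t^y+u)$. Together with (6) and Lemma 2.4, this yields
$$\|H_t-\hat\nabla_yf(x_t,y_t)-H^*(v_t-v^*(x_t))\|\le K(e_t^y+u).$$
The projection $\Pi$ is nonexpansive and fixes $v^*(x_t)$. Since $\mu I\preceq H^*\preceq L_gI$ and $v^*$ is Lipschitz,
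$$e_{t+1}^v\le(1-\mu/L_g)e_t^v+K(e_t^y+u+\gamma\|w_t\|).\tag{8}$$

A nonnegative recursion $e_{t+1}\le\vartheta e_t+\beta_t$ with $0\le\vartheta<1$ implies $\|e\|_T\le(e_1+\|\beta\|_T)/(1-\vartheta)$. Apply this to (7) and then to (8), using $e_1^y\le\sqrt\Delta$ and $e_1^v\le r_v$. ∎

**Proof of Lemma 4.2.** The truncation error of $J_t$ is bounded by (6). Its rounding error is at most
$$\frac u\delta\big(\|\nabla G(x_t)\|+L_g\|y_t-y^*(x_t)\|+L_g\delta r_v\big).$$
By (2), the rounding error of $\nabla_xf(x_t,y_t)$ is at most $u(\|\nabla F(x_t)\|+L_gr_v+Ke_t^y)$. Finally,
$$\|\nabla_xf(x_t,y_t)-\nabla^2_{xy}g(x_t,y_t)v_t-\nabla F(x_t)\|\le K(e_t^y+e_t^v).$$
Adding the four errors proves the lemma. ∎

**Proof of Theorem 4.3.** For $\gamma\le1/(2L_F)$ and any directions $w_t$, smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac\gamma2\|\nabla F(x_t)\|^2-\frac\gamma4\|w_t\|^2+\frac\gamma2(e_t^x)^2.$$
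Summing over $t$, we obtain
$$\Xi\le\sqrt{2\Delta/\gamma}+\|e^x\|_T,\qquad\mathbb E\|\nabla F(\hat x)\|^2\le\Xi^2/T.\tag{9}$$

*Part 1.* Here $\rho r_v^2\delta/2+u\Gamma/\delta=\sqrt{\epsilon_u}$ and $u/\delta\le K$. Lemmas 4.1 and 4.2 turn (9) into
$$(1-K\gamma-u)\frac\Xi{\sqrt T}\le\sqrt{\epsilon_u}+Ku+\frac{K+\sqrt{2\Delta/\gamma}}{\sqrt T}.$$
By hypothesis, $\epsilon_u\le\epsilon/(1+\xi)$, and hence $u\le K\epsilon$. Choose $\gamma$ and $\epsilon_0$ small in terms of $\xi$, and then take $T$ to be a large constant multiple of $1/\epsilon$. This gives $\Xi^2/T\le\epsilon$.

*Part 2.* Suppose that $u\le T^{-3/2}$, so that $u/\delta\le1/T$. By Cauchy–Schwarz,
$$\|\nabla G(x_t)\|\le\Gamma+K\|x_t\|\le\Gamma+K\gamma\sqrt T\,\Xi.$$
The two lemmas now give $\|e^x\|_T\le K+(K\gamma+u)\Xi$. Since $u\le1/4$, a small constant $\gamma$ yields $\Xi\le K$. Take $T=\lceil K^2/\epsilon\rceil$. The hypothesis, with a large enough constant, ensures $u\le T^{-3/2}$.

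*Part 3.* The first two terms of Lemma 4.2 are replaced by $uL_gr_v$. The same argument gives $\Xi\le K$ whenever $u\le T^{-1/2}$.

*Part 4.* Put $h=(dT)^{-1/2}$ and $\gamma=1/(2L_F)$. At iteration $t$, solve the lower problem at $x_t$ and at the $d$ points obtained by adding $h$ to one coordinate. Each solve repeats line 1 of Algorithm 1, starting from the result of the preceding solve (initially $0$), until $\|\hat\nabla_yg\|\le\mu h^2/2$. By the PL inequality and quadratic growth, the results $y^0,\dots,y^d$ are within $h^2$ of the respective minimizers.

The matrix $Y$ with columns $(y^j-y^0)/h$ satisfies $\|Y-\nabla y^*(x_t)\|\le K\sqrt d\,h$. Update $x_{t+1}=x_t-\gamma w_t$ with
$$w_t=\hat\nabla_xf(x_t,y^0)+Y^\top\hat\nabla_yf(x_t,y^0),$$
and output a uniformly random iterate. Then $e_t^x\le K(T^{-1/2}+u)+u\|\nabla F(x_t)\|$. For $u\le T^{-1/2}$, inequality (9) gives $\Xi\le K$, so $T=O(1/\epsilon)$ suffices.

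In particular, every outer step has length at most $K$. By the estimates leading to (7), each solve starts with a gap of at most $K$ and ends after $O(\log(dT))$ queries. There are $(d+1)T$ solves. ∎

### A.2 Analysis of the Lower Bounds

**Proof of Lemma 4.4.** We begin with the selectors. The support of $\pi_i$ lies in the closed set $\{Q_i\le1/8\}$. These sets are disjoint, because for $i<j$,
$$Q_i+Q_j\ge(1-\lambda_i)^2+\lambda_i^2\ge1/2.$$
Thus every point has a neighborhood in which at most one selector is nonzero.

The functions $\lambda_j$ depend on different blocks, and their first two derivatives are bounded by an absolute constant. Hence $\|\nabla Q_i\|^2\le K_\eta Q_i$, and the block-diagonal matrix $\nabla^2Q_i$ has norm at most $K_\eta$. It follows that $\chi_1\pi_i$ and $\chi_2\pi_i$ take values in $[0,1]$ and have first and second derivatives bounded by $K_\eta$.

*Part 1.* On the support of $\chi_1$ we have $|s_i|\le3$, so $|B_i|+\|\nabla B_i\|\le K_\eta$ there, uniformly in $\ell$. Therefore $|P|+\|\nabla P\|+\|\nabla R\|\le K_\eta$. Choose $\Lambda$, depending only on $\eta$, such that
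$$\|\nabla(P+R)\|\le\Lambda-1.\tag{10}$$
Almost everywhere, $(\tilde E-E)''$ equals either $0$ or $-E''$. By the product rule, $\nabla P$ has local, and hence global, Lipschitz constant at most $1/\ell+K_\eta$. The rest of $U$ has a block-diagonal Hessian of norm at most $K_\eta$. A small $\ell$ gives the constant $2/\ell$. The bounds on $U$ follow from $-3\le\omega\le0$ and $0\le\Sigma(t)\le\max\{t,0\}$.

*Part 2.* We have
$$\partial_s\Psi=\frac{E(y+s)+E(y-s)}2,\qquad\partial_y\Psi=\frac{E(y+s)-E(y-s)}2.$$
Thus $\Psi$ is $C^2$, and it is bounded together with its first two derivatives, uniformly in $\ell\le1$. This gives the bounds on $\nabla\psi$ and $\nabla^2\psi$.

In the orthonormal coordinates $t_\pm=(y\pm s)/\sqrt2$,
$$\partial_y\Psi=\tfrac12E(\sqrt2t_+)-\tfrac12E(\sqrt2t_-).$$
Its gradient is therefore $1/\ell$-Lipschitz. Substituting $s=s_i$ preserves this bound, because $\|\theta_i\|\le1$. Multiplying by $\chi_2\pi_i$ adds at most $K_\eta$, which is below $\eta/\ell$ for small $\ell$.

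*Part 3.* If $i$ is the active index, then
$$\nabla_z\psi=\pi_i\big(\chi_2\,\partial_s\Psi\,\theta_i+\sigma'(\bar z+4)\,\Psi\,\mathbf 1/\sqrt n\big).$$
Each coordinate has absolute value at most $(\ell/2+\|\sigma'\|_\infty\ell^2/3)/\sqrt n$. The claim follows for small $\ell$.

*Part 4.* If $\|a_j\|\ge8$, then $\langle a_j,a_j-q_j\rangle\ge0$. Hence
$$\big\langle\nabla\Sigma(\|a_j\|-8),\nabla r_j\big\rangle\ge0\quad\text{whenever }r_j>0.\tag{11}$$
If $\|z\|\ge2$, the $z$-block of $\nabla(U+P)$ has norm $\Lambda$. If some $r_j\in[2,3]$, then $\omega'(r_j)=1$, and by (11) the $a_j$-block has norm at least $\Lambda$. In both cases, (10) gives $\|\nabla(U-R)\|\ge1$.

Otherwise, let $i$ be the first index with $r_i>3$. It exists because $r_M>2$. Near the given point we have $\pi_i=\chi_1=\chi_2=1$, and so
$$P+R=\tilde E(s_i)+\sigma(s_i/\eta-1)\nu(r_i).$$

Suppose first that $s_i\le2\eta$. Then $\nabla_z(U-R)=tz-\beta\theta_i$, where $\beta\ge1-\eta$, $t\ge0$, and $t=0$ unless $\|z\|\ge1$. Consequently,
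$$\|tz-\beta\theta_i\|^2\ge t^2\|z\|^2-4\eta\beta t\|z\|+\beta^2\|\theta_i\|^2\ge\beta^2\big((1-\eta)^2-4\eta^2\big)\ge(1-4\eta)^2.$$

Suppose next that $s_i>2\eta$. Then
$$\nabla_{a_i}(U-R)=(\Lambda\omega'(r_i)-\nu'(r_i))\nabla r_i+\nabla\Sigma(\|a_i\|-8).$$
Since $\omega'\ge0\ge\nu'$, the two terms have a nonnegative inner product by (11). If $r_i\le17$, the first has norm at least $1$. If $r_i>17$, then $\|a_i\|>9$ and the second has norm $1$. ∎

**Proof of Lemma 4.5.** Let $S$ be uniform on $\{\pm1\}^n$, and let $Z$ be an independent standard Gaussian vector. Choose $t_0$ with $\Pr(|Z_1|\le t_0)\ge e^{-\tau^2/32}$, and set
$$\varsigma=\frac\tau{2t_0},\qquad X=S+\varsigma Z,\qquad\theta=\frac X{(1+\tau/2)\sqrt n}.$$
The required law is that of $\theta$ conditioned on $\mathcal B=\{\|Z\|_\infty\le t_0\}$. On $\mathcal B$, all $|X_j|$ lie in $[1-\tau/2,1+\tau/2]$, so $\theta$ satisfies (5). Also, $\Pr(\mathcal B)\ge e^{-\tau^2n/32}$.

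We work under the unconditioned law. By Gram–Schmidt, choose orthonormal vectors $w_1,\dots,w_k$ successively so that $z_t\in\mathrm{span}(w_1,\dots,w_t)$, and put $Y_t=\langle X,w_t\rangle$. Both $z_t$ and $w_t$ are functions of $Y_1,\dots,Y_{t-1}$. Given $S$ and these earlier values, $Y_t$ is Gaussian with variance $\varsigma^2$. Hence the conditional density of $Y\in\mathbb R^k$ given $S$ is at most $(2\pi\varsigma^2)^{-k/2}$.

On $\mathcal B$ we have $\|Y\|\le2\sqrt n$ and $\|\varsigma Z\|\le\tau\sqrt n/2$. There, the event in the lemma implies
$$|\langle S,z_t(Y)\rangle|>\tfrac\tau2\sqrt n\,\|z_t(Y)\|\quad\text{for some }t\le k.$$
For each fixed argument $Y$, Hoeffding's inequality shows that at most a fraction $2ke^{-\tau^2n/8}$ of all sign vectors satisfy this condition. The ball of radius $2\sqrt n$ in $\mathbb R^k$ has volume at most $(8\pi en/k)^{k/2}$. Integrating the density bound over this ball and dividing by $\Pr(\mathcal B)$, we bound the required probability by
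$$e^{\tau^2n/32}\Big(\frac{4en}{\varsigma^2k}\Big)^{k/2}\,2k\,e^{-\tau^2n/8}.$$
Choose $c_\tau\le\tau^2/32$ so small that the second factor is at most $e^{\tau^2n/32}$. The product is then at most $2ke^{-\tau^2n/16}\le e^{-c_\tau n}$ for large $n$. ∎

**Proof of Theorem 4.6.** Take $\eta=\xi/100$, fix $\Lambda$ and $\ell$ from Lemma 4.4, and put $\tau=\eta\ell/4$. Throughout, $\epsilon$ is sufficiently small and $d$ is sufficiently large.

*Step 1: The instance.* Set
$$\mu'=(1+\eta)\mu,\qquad\rho'=\frac\rho{1+\eta},\qquad\zeta=\frac{\sqrt\epsilon}{1-6\eta},\qquad h=\frac{\mu'\zeta}{C_{fy}\rho'\ell}=\Theta(\sqrt\epsilon).$$
For a small constant $c_1$, fixed in Step 2, let
$$D=\frac{c_1}{\sqrt\epsilon},\qquad m=\lceil16\ln d\rceil,\qquad M=\Big\lfloor\min\Big\{\frac{c_1}\epsilon,\frac d{2m}\Big\}\Big\rfloor\ge1.$$
Let $\Gamma_*=\Gamma$ in case 1, and $\Gamma_*=\mu D/(2\|\sigma'\|_\infty)$ in case 2. If the constant $c$ in case 2 is small enough, then in both cases
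$$\Gamma\le\Gamma_*\le\frac{\mu D}{2\|\sigma'\|_\infty},\qquad\epsilon\le(1-\xi)\,2\rho r_v^2\Gamma_*u.\tag{12}$$

Put $\Gamma'=(1-\eta)\Gamma_*/(1+2u)$. Choose a power of two $\alpha_0$ with $(\Gamma'/\alpha_0)^2\in(d/8,d/2]$. Set $n=\lfloor(\Gamma'/\alpha_0)^2\rfloor$ and $\alpha=(1+2u)\alpha_0$. Then $n=\Theta(d)$, $n+mM\le d$, and
$$\alpha_0\sqrt n\ge(1-\eta)\Gamma',\qquad\alpha\sqrt n\le(1-\eta)\Gamma_*.\tag{13}$$
Let $g_0$ be a primitive of $t\mapsto\alpha\sqrt n\,\sigma(2+2t/D)$. Define
$$
\begin{aligned}
f(x,y)&=C_{fy}\,y+\zeta h\,U(x/h),\\
g(x,y)&=\frac{\mu'}2y^2+\rho'\ell h^3\psi(x/h,y/h)+g_0(\bar z).
\end{aligned}\tag{14}
$$
The remaining coordinates of $\mathbb R^d$ are unused. The initial point is $x^\circ=(-D\mathbf 1/\sqrt n,0)$, with $y=0$. It does not depend on the keys, so a translation moves it to the origin without affecting the argument. From now on, $s_i$, $r_i$ and the selectors are evaluated at $x/h$.

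*Step 2: Membership in the class.* By Lemma 4.4, the Lipschitz constant of $\nabla f$ is at most $2\zeta/(h\ell)\le2\rho r_v\le L_f$. That of $\nabla\partial_yg$ is at most $\rho'(1+\eta)=\rho$. The middle term of $g$ has gradient $O(\epsilon)$ and Hessian $O(\sqrt\epsilon)$, and (12) and (13) give $|g_0''|\le\mu$. Therefore
$$\partial_y^2g\ge\mu,\qquad\|\nabla^2g\|\le2\mu\le L_g,\qquad\|\nabla_xg\|\le\Gamma_*.$$
Assumptions 2.1 and 2.2 follow, as does the extra condition of $\mathcal C_{\rm bd}$ in case 1.

The middle term of $g$ vanishes for $\bar z\le-4h$, and $4h<D/2$. Hence $y^*(x^\circ)=0$ and $\nabla G(x^\circ)=0$. The equation $\partial_yg=0$ gives $|y^*(x)|\le Kh^2$ everywhere. Thus
$$F(x^\circ)-\inf F\le Kh^2+K\zeta h(M+D/h)\le K(\epsilon M+\sqrt\epsilon D)\le2Kc_1,$$
with $K$ independent of $c_1$. Choose $c_1$ to make this at most $\Delta$. Then Assumption 2.3 holds.

*Step 3: Large hyper-gradients.* Differentiating $\partial_yg=0$ gives
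$$\nabla y^*(x)=-\frac{\rho'\ell h\,\nabla_x\partial_y\psi(x/h,y^*/h)}{\mu'+\rho'\ell h\,\partial_y^2\psi(x/h,y^*/h)}=-\frac\zeta{C_{fy}}\big(\nabla R(x/h)+O(h)\big),$$
where we used $|y^*/h|\le Kh$ and Lemma 4.4(2). So $\nabla F(x)=\zeta(\nabla(U-R)(x/h)+O(h))$, and Lemma 4.4(4) yields
$$r_M>2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge(1-5\eta)\zeta.\tag{15}$$

*Step 4: Rounding removes the keys from $\nabla_zg$.* Wherever the middle term of $g$ has a nonzero gradient, we have $\bar z>-D/2$, and so $\nabla_z[g_0(\bar z)]=\alpha\mathbf 1$. By Lemma 4.4(3), the middle term changes each coordinate of $\nabla_zg$ by at most
$$\frac{\rho\ell^2h^2}{2\sqrt n}=\frac{(1+\eta)^4\zeta^2}{2\rho r_v^2\sqrt n}.$$
By (13), this is less than $u\alpha_0$ provided that
$$\frac{(1+\eta)^4}{(1-6\eta)^2}\cdot\frac\epsilon{2\rho r_v^2}<\frac{(1-\eta)^2u\Gamma_*}{1+2u}.\tag{16}$$
If $u\le\eta$, then (16) follows from (12), because
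$$(1-100\eta)(1+\eta)^4(1+2\eta)<1-14\eta\le(1-6\eta)^2(1-\eta)^2.$$
If $u>\eta$, the right side of (16) is bounded below by a positive constant, so (16) holds for small $\epsilon$. Property (4) now shows that, at every point,
$$\mathrm{fl}(\nabla_zg)=\mathrm{fl}\big(g_0'(\bar z)\mathbf 1/\sqrt n\big).\tag{17}$$
The right side does not depend on the keys.

*Step 5: What one query reveals.* Consider the stronger oracle in the theorem, and a query satisfying
$$|\langle\theta_i,z\rangle|\le\tau\|z\|,\qquad r_j>4\ \text{ for all }j\ge i.\tag{18}$$
Near $x$, we have $\lambda_j=1$ and $\omega(r_j)=0$ for $j\ge i$. Consequently, $\pi_j=0$ for $j>i$, and $\pi_1,\dots,\pi_i$ involve only $q_1,\dots,q_{i-1}$. Moreover, $\chi_1B_i=0$ near $x$, since either $\|z\|/h>3$ or $|s_i|\le3\tau<\eta\ell$.

It follows that $f(x,\cdot)$ and $\nabla f(x,\cdot)$ involve only the first $i-1$ keys. The functions $g(x,\cdot)$ and $\nabla_ag(x,\cdot)$ involve those keys and the single number $s_i$. The same is then true of $y^*(x)$ and $F(x)$. By (17), the entire answer has the form
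$$\mathcal O_i\big(x,y;\ (\theta_j,q_j)_{j<i},\ \langle\theta_i,z\rangle\big).$$
We define $\mathcal O_i$ for all queries by these same formulas, whether or not (18) holds.

*Step 6: Counting queries.* Draw all keys independently, with $\theta_i$ as in Lemma 4.5 and $q_i$ uniform on $\{\pm8/\sqrt m\}^m$. Let $k=\lfloor c_\tau n\rfloor$. Consider a method making fewer than $kM$ queries. Fix its random seed, and regard its output as one more query.

We run the method against a simulator, which starts at stage $i=1$. On receiving a query, the simulator tests whether $|\langle\theta_i,z\rangle|>\tau\|z\|$. If so, it ends stage $i$ and tests the same query at stage $i+1$. If not, it answers with $\mathcal O_i$. It halts if stage $M$ ends.

Before stage $i$, the simulator does not use $\theta_i$. During stage $i$, it uses $\theta_i$ only through the inner products with the tested queries. Condition on the other keys and apply Lemma 4.5. Outside an event of probability at most $Me^{-c_\tau n}$, no stage is ended by one of the first $k$ queries tested in it. Every completed stage then answers at least $k$ queries, so stage $M$ does not end within $kM$ queries.

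Next, the queries issued before stage $j$ ends are independent of $q_j$. For a fixed vector $a$, the inequality $\|a-q_j\|\le4$ implies $a\ne0$ and
$$2\langle a,q_j\rangle\ge\|a\|^2+48\ge8\sqrt3\,\|a\|.$$
By Hoeffding's inequality, this has probability at most $e^{-3m/8}\le d^{-6}$. A union bound covers at most $kM^2\le d^3$ pairs of a query and an index. Hence, outside an event of probability at most $d^{-3}$, every query answered at a stage $i$ has $r_j>4$ for all $j\ge i$.

Outside these two events, each query satisfies (18) at the stage that answers it. By Step 5 and induction, the simulated run equals the true run, and the output satisfies $r_M>4$. The two events have total probability at most $\eta$ for large $d$. Averaging over keys and seeds, (15) gives
$$\mathbb E\|\nabla F(\hat x)\|^2\ge(1-\eta)(1-5\eta)^2\zeta^2>(1-6\eta)^2\zeta^2=\epsilon.$$
The method therefore fails for some fixed choice of keys. Since $kM=\Omega(d\min\{\epsilon^{-1},d/\log d\})$, the theorem follows. ∎

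**Proof of Proposition 4.7.** It suffices to take $d=p=1$. Choose a power of two $\alpha_0\in(C_{fy}/4,C_{fy}/2]$, put $\alpha=(1+2u)\alpha_0$, and define
$$g=\frac\mu2(y-x)^2,\qquad f_\pm=\alpha(y-x)+F_\pm(x),\qquad F_\pm(x)=3\sqrt\epsilon\sqrt{1+(x\mp1)^2}.$$
For small $\epsilon$, both problems lie in $\mathcal C_{\rm bd}$, and their hyper-objectives are $F_\pm$. Since $|F_\pm'|<3\sqrt\epsilon<u\alpha_0$, property (4) gives $\hat\nabla f_\pm=(-\alpha,\alpha)$ everywhere. The output therefore has the same law on both problems.

At every $x$, one of $|x-1|$ and $|x+1|$ is at least $1$, so $F_+'(x)^2+F_-'(x)^2\ge9\epsilon/2$. On one of the two problems, the expected squared gradient exceeds $\epsilon$. ∎

## Appendix B. Related Works

The closest work is Ying et al. (2026). For strongly convex lower levels and gradients with bounded absolute error, their Corollary 2 selects a difference step of the order of the square root of that error. Their Proposition 3 shows that the truncation bias of their schemes is tight. The scaling $\delta\asymp\sqrt u$ is thus not new, and it is classical in numerical differentiation. Their error model differs from ours, so Theorem 4.3 does not subsume their guarantee. To our knowledge, the lower bound for all methods, its sharp constant, and the threshold $u^{2/3}$ are new.

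Chen et al. (2025) and Zhang et al. (2026) proved lower bounds for exact bilevel oracles that raise the dependence on the condition number. In our notation these have order $\epsilon^{-1}$, with no factor of $d$. Kwon et al. (2024), Gu et al. (2026) and Zhang et al. (2026) proved lower bounds for unbiased stochastic gradients, whose noise can be reduced by repeating a query. From this line of work we take the idea of confining information about the hyper-gradient to a small perturbation of $\nabla g$. Zhang et al. (2026) also store the objective gap in an outer chain and activate bounded subproblems through disjoint selectors, as our $U$ and $\pi_i$ do. The sequential discovery of random directions follows Carmon et al. (2020).

For single-level nonconvex problems, Xia and Yuan (2026) and Peng et al. (2026) proved joint lower bounds in dimension and accuracy for function-value oracles, and Shyam and Bullins (2026) studied biased derivatives. We claim no novelty for a factor of $d$ with function values alone. The oracle in Theorem 4.6 also returns the exact gradient of $f$ and the correctly rounded gradient of $g$ at arbitrary points.

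Finally, $E$ is the Euler spline that is extremal for the Landau–Kolmogorov inequality $\|\varphi'\|_\infty^2\le2\|\varphi\|_\infty\|\varphi''\|_\infty$. The optimality of the central difference for one derivative of a noisy univariate function goes back to Stechkin (1967). Our $\Psi$ extends this spline to two variables by d'Alembert's formula, which preserves the sharp constant under joint Lipschitz conditions.
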